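\documentclass[12pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}

\newcommand{\AF}{\mathit{AF}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\IN}{\mathtt{in}}
\newcommand{\OUT}{\mathtt{out}}
\newcommand{\UN}{\mathtt{undec}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{A Trichotomy for Anonymous, Independent and Supportive Aggregation of Complete Labellings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several agents each submit a complete labelling of a finite argumentation framework, and the group must return a complete labelling. We ask when this can be done anonymously, argument by argument, and using only labels that some agent proposed. We prove that every framework is of one of three kinds: such an operator exists for every number of agents, for the odd numbers only, or for no number above one. Testing two agents and three agents therefore settles all group sizes. No neutrality between arguments and no monotonicity is assumed, and the statement is false for general three-valued judgment aggregation. We also characterise the frameworks on which argument-wise plurality is collectively rational for all tie-free profiles of complete labellings. Finally, we show that if agents must submit preferred or semi-stable labellings, while the outcome need only be complete, then the existence of such operators for all group sizes is undecidable.
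\end{abstract}

\section{Introduction}

In Dung's model of argumentation \cite{dung}, a debate is a directed graph whose vertices are arguments and whose arcs record defeats. A position in the debate labels each argument as accepted ($\IN$), rejected ($\OUT$) or undecided ($\UN$). The coherent positions are the \emph{complete} labellings. A debate usually has several, so a group may need to merge the positions of its members.

\begin{example}[Rival Diagnoses]\label{ex:intro}
A medical panel considers two diagnoses that defeat each other. It can give the first diagnosis the most favourable label that any member proposes, and the second the least favourable. This treats all members equally, handles each diagnosis separately, and always gives a coherent position. With three mutually defeating diagnoses, no procedure of this kind exists for any panel of two or more members (Example \ref{ex:triangle}).
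\end{example}

Awad, Booth, Tohm\'e and Rahwan \cite{abtr} developed the axiomatic theory of this problem. They proved four impossibility theorems, two for even numbers of agents and two for multiples of three. Each exhibits a troublesome framework, and each assumes a form of \emph{Systematicity}, which imposes the same voting rule on all arguments. These theorems do not tell a given group, facing a given debate, whether it is affected. That is the question studied here.

\begin{quote}
\emph{For an arbitrary framework, which numbers of agents can aggregate their labellings anonymously, argument by argument, and with a coherent result?}
\end{quote}

We call an operator \emph{good} if it is defined on all profiles and satisfies four postulates of \cite{abtr}: Anonymity, Independence, Supportiveness and Collective Rationality. Different arguments may use different voting rules.

Our main contribution is a trichotomy that covers every finite framework (Theorem \ref{thm:main}). When agents submit complete labellings, good operators exist for all group sizes, for exactly the odd sizes, or only for a single agent. So an impossibility for three agents is an impossibility for every group of two or more, and a possibility for two agents is a possibility for every group. The theorem also holds if the group may be undecided on an argument about which its members merely disagree. Its proof uses the structure of argumentation in an essential way, since the corresponding statement about arbitrary three-valued issues is false (Example \ref{ex:general}).

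The second contribution concerns argument-wise plurality. Awad et al.\ gave two sufficient conditions on a framework for this rule to be collectively rational, and pointed to the difficulty of weakening them. We give a necessary and sufficient condition, and show that seven agents reveal any failure (Theorem \ref{thm:plurality}).

The third contribution marks the limit of the trichotomy. Following \cite{abtr}, we restrict the agents to a classical semantics and still require a complete outcome. The trichotomy for good operators survives under stable semantics. Under preferred or semi-stable semantics, no algorithm decides whether good operators exist for all group sizes (Theorem \ref{thm:undec}). This last result rests on a theorem of Larrauri \cite{larrauri}.

Sections \ref{sec:background} and \ref{sec:operators} fix the model, and Section \ref{sec:plurality} treats plurality. Section \ref{sec:main} proves the trichotomy. Section \ref{sec:semantics} turns to the other semantics, and Section \ref{sec:discussion} discusses related work.

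\section{Background}\label{sec:background}

\begin{definition}[Framework and Complete Labelling]
An \emph{argumentation framework} $\AF=\langle\calA,\rightharpoonup\rangle$ consists of a finite set of arguments and a binary defeat relation. A labelling $L:\calA\to\{\IN,\OUT,\UN\}$ is \emph{complete} if every argument is \emph{legally labelled}: it is $\IN$ exactly when all its defeaters are $\OUT$, and $\OUT$ exactly when some defeater is $\IN$.
\end{definition}

A complete labelling is determined by its set of $\IN$ arguments. It is \emph{preferred} if this set is maximal under inclusion. It is \emph{semi-stable} if its set of $\UN$ arguments is minimal, and \emph{stable} if that set is empty. Semi-stable labellings are preferred. The \emph{grounded} labelling $L^G$ is the complete labelling with the least set of $\IN$ arguments \cite{dung,cg}.

Two arguments are \emph{neighbours} if one defeats the other. The labels $\IN$ and $\OUT$ are \emph{opposite}, and $\UN$ is its own opposite. We use three standard facts.
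\begin{itemize}
\item[(F1)] In a complete labelling, all neighbours of an $\IN$ argument are $\OUT$.
\item[(F2)] If $L^G(a)\ne\UN$, then $a$ has the label $L^G(a)$ in every complete labelling.
\item[(F3)] A framework with no directed cycle of odd length has a stable labelling \cite{richardson}.
\end{itemize}

\section{Aggregation Operators and Their Properties}\label{sec:operators}

A \emph{ballot} is a labelling that an agent may submit. Until Section \ref{sec:semantics}, the ballots are the complete labellings. An \emph{operator} for $n$ agents assigns a labelling to every profile $\calL=(L_1,\dots,L_n)$ of ballots, so Universal Domain is built in. We write $\calL(a)=(L_1(a),\dots,L_n(a))$ for the votes on $a$. The following postulates are taken from \cite{abtr}.

\begin{quote}
\textbf{Collective Rationality.} Every outcome is complete.

\textbf{Anonymity.} Permuting the agents leaves the outcome unchanged.

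\textbf{Independence.} The collective label of $a$ depends only on $\calL(a)$.

\textbf{Unanimity.} If all agents submit $L$, the outcome is $L$.

\textbf{Supportiveness.} The collective label of $a$ occurs in $\calL(a)$.

\textbf{$\IN/\OUT$-Supportiveness.} The collective label of $a$ occurs in $\calL(a)$ or is $\UN$.
\end{quote}

\begin{definition}[Good Operator]
An operator is \emph{good} if it satisfies Collective Rationality, Anonymity, Independence and Supportiveness. It is \emph{weakly good} if it satisfies the first three of these, Unanimity and $\IN/\OUT$-Supportiveness.
\end{definition}

Good operators are weakly good. For an independent operator $F$, let $F_a(v)$ be the collective label of $a$ when the votes on $a$ are $v$. Anonymity then says that each $F_a$ is symmetric. Unanimity says that each $F_a$ is \emph{idempotent}, that is, $F_a(l,\dots,l)=l$.

Since ballots are complete labellings, the outcomes of collectively rational operators can be submitted to another operator. Such composition preserves all the above postulates except possibly Anonymity.

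We will work with sets $R$ of independent operators, all for the same number of agents, that are closed under permuting the agents. These sets are finite. For such a set, put
\[
R_a(v)=\{F_a(v):F\in R\}.
\]
Rearranging $v$ permutes the list $(F_a(v))_{F\in R}$, and so leaves $R_a(v)$ unchanged.

\section{The Argument-Wise Plurality Rule}\label{sec:plurality}

The argument-wise plurality rule (AWPR) gives each argument its most frequent label. It is defined only on \emph{tie-free} profiles, those in which that label is unique for every argument.

\begin{theorem}\label{thm:plurality}
For any framework, the following are equivalent.
\begin{enumerate}
\item AWPR returns a complete labelling on every tie-free profile of complete labellings.
\item It does so on every such profile with seven agents.
\item Every argument $a$ with $L^G(a)=\UN$ satisfies both conditions below, where only complete labellings are considered.
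\begin{enumerate}
\item[(i)] If $a$ can be $\IN$, then $a$ is $\UN$ whenever one of its neighbours is $\UN$.
\item[(ii)] Either some defeater of $a$ always has the label opposite to that of $a$, or $a$ is always $\UN$ and has two defeaters, possibly equal, that are never both $\OUT$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
Statement 1 clearly implies statement 2. Assume statement 2, and let $\mu(L,L',L'')$ be the outcome when these three ballots are submitted by two, two and three agents. There are no ties. On each argument, $\mu$ returns a label shared by two of the three ballots if there is one, and otherwise follows $L''$.

Suppose (i) fails. Then there are $L,L'$ and a neighbour $b$ with $L(a)=\IN$, $L'(b)=\UN$ and $L'(a)=\OUT$. By (F1) and (F2), $\mu(L',L^G,L)$ labels $a$ as $\IN$ and $b$ as $\UN$, which contradicts (F1).

For (ii), suppose first that $a$ can be $\OUT$. The labellings with $a$ $\OUT$ are closed under $\mu(\cdot,\cdot,L^G)$, and this operation accepts an argument only if both inputs do. Combining all of them shows that one defeater $b$ is $\IN$ whenever $a$ is $\OUT$. By (F2), $L^G(b)=\UN$. If $a$ is $\UN$, then so is $b$, by (i) applied to $b$. If $a$ is $\IN$, then $b$ is $\OUT$. So $b$ is always opposite to $a$.

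Now suppose that $a$ is never $\OUT$, so its defeaters are never $\IN$. Choose a minimal set $Z$ of defeaters such that some member of $Z$ is $\UN$ whenever $a$ is. For each $b\in Z$, minimality gives a labelling $L_b$ in which $a$ and $b$ are $\UN$ and the rest of $Z$ is $\OUT$. If $|Z|\ge3$, applying $\mu$ to three of these leaves $a$ undecided with all of $Z$ $\OUT$, which is impossible. If $|Z|=2$ and $a$ can be $\IN$, the same happens when the third input is a labelling that accepts $a$. So either $|Z|=1$, or $|Z|=2$ and $a$ is always $\UN$. This proves (ii).

Finally assume statement 3, and fix a tie-free profile. Arguments decided by $L^G$ are legally labelled, by (F2). Write $\#_l(a)$ for the number of votes for $l$ on $a$. If $L^G(a)=\UN$ and $a$ is collectively $\IN$, then (F1) and (i) give, for each neighbour $b$,
\[
\#_{\OUT}(b)\ge\#_{\IN}(a)>\max\{\#_{\OUT}(a),\#_{\UN}(a)\}\ge\max\{\#_{\IN}(b),\#_{\UN}(b)\}.
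\]
Hence all neighbours of collectively accepted arguments are collectively rejected. It remains to give each $\OUT$ argument an $\IN$ defeater and each $\UN$ argument an $\UN$ defeater. A defeater that is always opposite does this. In the other case of (ii), the two defeaters are never $\IN$ and cannot both have a majority for $\OUT$, so one is collectively $\UN$.
\end{proof}

\section{The Existence of Good Aggregation Operators}\label{sec:main}

We now move from one rule to all good operators.

\begin{theorem}[Trichotomy]\label{thm:main}
Let the ballots be the complete labellings of a finite framework. The set of $n\ge1$ for which a good operator for $n$ agents exists is one of
\[
\{1,2,3,\dots\},\qquad\{1,3,5,\dots\},\qquad\{1\}.
\]
The set of $n$ for which a weakly good operator exists is also one of these three. For either notion, all three sets occur.
\end{theorem}

\begin{corollary}\label{cor:test}
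With complete labellings as ballots, a good operator for an even number of agents exists if and only if one exists for two agents. A good operator for an odd number $n\ge3$ exists if and only if one exists for three agents. The same holds for weakly good operators.
\end{corollary}

For three agents, each $F_a$ is a table with at most ten entries. So the test for any group size is to choose one small table per argument and check it on all pairs, or all triples, of complete labellings. In particular the problem lies in $\Sigma_2^p$, even when $n$ is written in binary.

\subsection{The Three Cases}

The two diagnoses of Example \ref{ex:intro} admit a good operator for every $n$. Together with the trichotomy, the next two examples give the other cases.

\begin{example}[No Group]\label{ex:triangle}
Let $a_1,a_2,a_3$ defeat one another. The complete labellings are the all-$\UN$ labelling and the labellings $E_i$ that accept $a_i$ and reject the other two. Suppose a weakly good operator for three agents exists. On $(E_i,E_i,E_j)$ with $i\ne j$, the third argument is unanimously $\OUT$, so the outcome is $E_i$ or $E_j$. Hence the label of $a_j$ on the votes $(\IN,\OUT,\OUT)$ is not $\UN$, and it is opposite to the label of $a_i$ on $(\IN,\IN,\OUT)$. It is therefore the same for all $j$. On $(E_1,E_2,E_3)$ the three arguments are then all $\IN$ or all $\OUT$, and neither outcome is complete.
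\end{example}

\begin{example}[Odd Groups Only]
Take the literals $p_i,\neg p_i$ for $i=1,2,3$ as arguments, with complementary literals defeating each other. Add the four three-literal clauses that express $p_1+p_2+p_3\equiv0\pmod 2$. Each clause defeats itself and all six literals, and is defeated by its own literals. If any literal is $\IN$, all clauses must be $\OUT$. So the complete labellings are the all-$\UN$ labelling and four stable labellings, corresponding to $000$, $011$, $101$ and $110$.

For odd $n$, label an argument $\UN$ if someone does, and otherwise give it the label with an odd number of votes. This operator is good. For two agents, consider the profiles $(000,011)$ and $(101,110)$. A weakly good operator must return stable labellings on both. These agree on $p_2$ and $p_3$ and differ on $p_1$, which is impossible.
\end{example}

The theorem does not follow merely from there being three labels.

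\begin{example}[Outside Argumentation]\label{ex:general}
Consider issues $x,y\in\mathbb Z_3$ and $s,s'\in\{0,1\}$. Ballots and outcomes must satisfy $y=x$ if $s=1$, and $y=x+1$ if $s'=1$. Two agents can aggregate anonymously, independently and supportively: they take minima on $s,s'$, and let $i+1$ beat $i$ on $x,y$. Three agents cannot. On the votes $(0,1,2)$, the rule for $y$ would have to agree with the rule for $x$ and also exceed it by one.
\end{example}

\subsection{From Two Agents to Any Number}

The following lemma settles the even case. It does not assume Unanimity, because the odd case needs it in that generality.

\begin{lemma}\label{lem:two}
Let $H$ be an operator for two agents that satisfies Collective Rationality, Anonymity, Independence and $\IN/\OUT$-Supportiveness. For every $N$ there is an operator $G$ for $N$ agents with the same four properties, such that $G_a(l,\dots,l)=H_a(l,l)$ for all $a$ and $l$. If $H$ satisfies Supportiveness, so does $G$.
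\end{lemma}

\begin{proof}
Write $H$ and each $H_a$ as a commutative product, with long products bracketed from the left. We have $l\cdot l'\in\{l,l',\UN\}$. Call a possible label $l$ of $a$ \emph{fixed} if $l\cdot l=l$. The label $\UN$ is fixed whenever it is possible. So every square is fixed, and products of fixed labels are fixed.

\medskip\noindent\emph{Step 1: a single argument.}
Let $S$ be a nonempty set of fixed labels of $a$ that is closed under the product. Say that $l$ \emph{beats} $l'\ne l$ if $l\cdot l'=l$. Call $S$ \emph{cyclic} if it has three labels that beat one another in a cycle. We claim that if $S$ is not cyclic, then for each $r$ some product term in $x_1,\dots,x_r$ defines a symmetric function on $S$.

If the product on $S$ always returns one of its factors, it is the maximum for a linear order, and $x_1\cdots x_r$ will do. Otherwise $S$ contains all three labels and $\IN\cdot\OUT=\UN$. There are three cases.
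\begin{itemize}
\item \emph{$\UN$ beats both other labels.} Then $x_1\cdots x_r$ is $\UN$ unless all inputs agree, so it is symmetric.

\item \emph{One label $\alpha$ beats $\UN$, and $\UN$ beats the other label $\beta$.} Let $t=x_1\cdots x_r$. Unless all inputs are $\beta$, both $t$ and every $t\cdot x_i$ lie in $\{\alpha,\UN\}$, and $t\cdot x_i=\alpha$ when $x_i=\alpha$. So $\prod_i(t\cdot x_i)$ is $\alpha$ if some input is $\alpha$, is $\beta$ if all inputs are $\beta$, and is $\UN$ otherwise.

\item \emph{Both other labels beat $\UN$.} Read $\IN,\UN,\OUT$ as $1,0,-1$, so that $x\cdot y=\operatorname{sgn}(x+y)$. Put $s_1=x_1$ and $s_r=\prod_i\bigl(x_i\cdot s_{r-1}(x_{-i})\bigr)$, where $x_{-i}$ omits $x_i$. By induction, $s_r=\operatorname{sgn}\sum_i x_i$. Indeed, if the sum is zero, every factor is zero. If the sum is positive, every factor is nonnegative and those with $x_i=1$ equal $1$. The negative case is symmetric.
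\end{itemize}

\noindent\emph{Step 2: the operator.}
Consider the operators that send $(L_1,\dots,L_N)$ to $t(L_1\cdot L_1,\dots,L_N\cdot L_N)$ for a product term $t$. Let $R$ be a minimal nonempty set of these that is closed under the product and under permuting the agents. Each $R_a(v)$ is a closed set of fixed labels.

Suppose $R_a(v)$ is not cyclic. Apply a term from Step 1 to the list of all members of $R$. The result is a member of $R$ that gives $a$ one label $l$ on all rearrangements of $v$. The members of $R$ with this property form a set closed under the product and under permutations. By minimality, $R_a(v)=\{l\}$.

Define $G_a(v)$ to be the only member of $R_a(v)$ if this set is a singleton, and $H_a(\IN,\OUT)$ if it is cyclic. In the cyclic case, $\IN$ and $\OUT$ both occur in $v$. All the required properties now follow directly, except Collective Rationality.

\medskip\noindent\emph{Step 3: the outcome is complete.}
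Fix a profile $\calL$ with outcome $K$. Let $W$ be the set of arguments for which $R_a(\calL(a))$ is cyclic. Let $Y$ be the set of all complete labellings that agree with $K$ outside $W$. It is closed under the product and contains $F(\calL)$ for every $F\in R$. If $W$ is empty, we are done. Otherwise each argument of $W$ takes all three labels in $Y$. By (F1), every neighbour of $W$ outside $W$ is $\OUT$ throughout $Y$.

Call $a\in W$ \emph{positive} if $\IN$ beats $\OUT$ at $a$, and \emph{negative} otherwise. Let $a,b\in W$ be neighbours. By (F1) and (F2), complete labellings give them the pairs $(\IN,\OUT)$, $(\OUT,\IN)$ and $(\UN,\UN)$. If both were positive, the product of the first two pairs would be $(\IN,\IN)$. If both were negative, the product of the first and third would be $(\IN,\UN)$. Each contradicts (F1). So the framework restricted to $W$ is bipartite.

Given $L\in Y$, let $U$ be the set of its $\UN$ arguments in $W$. By (F3), the framework restricted to $U$ has a stable labelling. Let $\widehat L$ be $L$ overwritten on $U$ by that labelling. Every neighbour of $U$ outside $U$ is $\OUT$ in $L$: we have seen this outside $W$, and inside $W$ it follows from (F1). Hence the arguments of $U$ are legally labelled in $\widehat L$. Their outside neighbours keep their $\IN$ defeaters, and no other argument is affected. Thus $\widehat L\in Y$.

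For each $a\in W$ choose $L_a\in Y$ with $L_a(a)=K(a)$, and multiply all the $\widehat{L_a}$. At any $a\in W$ the factors are $\IN$ or $\OUT$, and they include $K(a)$, the winner of that pair. So the product is $K$, and $K\in Y$.
\end{proof}

\subsection{From One Odd Number to All Odd Numbers}

Without an operator for two agents, we cannot shrink $R$ as freely as in Step 2. Its members might split evenly between two labels, with no anonymous way to break the tie. We avoid this by working only with lists of odd length.

Fix an odd $n\ge3$ and consider terms built from an $n$-ary symbol $f$. We identify terms that differ by reordering the inputs of $f$, and write $u^j$ for $j$ copies of $u$. An \emph{odd family} in $N$ variables is a list of terms of odd length that is unchanged, as a multiset, by every permutation of the variables.

\begin{lemma}\label{lem:sylow}
Let $N$ be odd.
\begin{enumerate}
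\item[(a)] There is an odd family in $N$ variables in which every term contains every variable.
\item[(b)] Let $\varphi$ be a symmetric idempotent $n$-ary function on a two-element set. There is an odd family in $N$ variables whose terms all define the same symmetric function when $f$ is read as $\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ be a Sylow $2$-subgroup of the symmetric group on the variables. Its index is odd. So any $P$-invariant term gives an odd family, consisting of its images under a set of coset representatives. It suffices to find one $P$-invariant term that contains every variable, for (a), or defines a symmetric function, for (b).

As $N$ is odd, $P$ fixes some variable $z$. For $0<2j<n$, put
\[
[u,u']_j=f(u^j,u'^{\,j},z^{n-2j}).
\]
Let $t$ be invariant under a subgroup $P_0$ of $P$. Since $P$ is a $2$-group, there is a chain $P_0<P_1<\dots<P_r=P$ in which each step has index two. Choose $\pi_i\in P_i\setminus P_{i-1}$ and set
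\[
t_0=t,\qquad t_i=[t_{i-1},\pi_it_{i-1}]_j,\qquad t^*=t_r.
\]
By induction, $P_i$ permutes the two entries of the bracket defining $t_i$, so it fixes $t_i$. Thus $t^*$ is $P$-invariant. For (a), take $P_0$ trivial and let $t$ contain every variable.

For (b), suppose first that some value $\alpha$ wins under $\varphi$ with an even number $2j$ of votes. Then $0<2j<n$. Let $\beta$ be the other value and put $g(u,u')=\varphi(u^{2j},u'^{\,n-2j})$, so that $g(\alpha,\beta)=\alpha$. We choose a term $t$ that defines a symmetric function satisfying $g(t,z)=t$.
\begin{itemize}
\item If $g(\beta,\alpha)=\alpha$, then $g$ is the maximum for the order $\beta<\alpha$. Let $t$ be the maximum of all the variables.
\item Otherwise $g(u,u')=u$, and any symmetric $t$ will do. One exists by Post's classification \cite{post}: an idempotent Boolean function that is not a projection generates conjunction, disjunction, ternary majority or ternary parity, and each of these generates its own version of every odd arity.
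\end{itemize}
With $P_0$ trivial, every $t_i$ then defines the same function as $t$. So $t^*$ is as required.

In the remaining case the value with an odd number of votes always wins. Then $\varphi$ is addition modulo $2$, and
\[
[u,u']_1+z=(u+z)+(u'+z).
\]
For each orbit $\Omega$ of $P$ on the variables, run the construction with $j=1$, with $t$ a variable in $\Omega$, and with $P_0$ its stabiliser in $P$. The $P_i$-orbit of this variable doubles at each step. We therefore obtain a $P$-invariant term $t_\Omega$ with $t_\Omega+z=\sum_{x\in\Omega}(x+z)$. Combining all the $t_\Omega$ by $[\cdot,\cdot]_1$ gives a $P$-invariant term with value $z+\sum_x(x+z)$. Since $N$ is odd, this is $\sum_x x$, which is symmetric.
\end{proof}

\begin{proposition}\label{prop:odd}
Let the ballots be the complete labellings, and let $n\ge3$ and $m$ be odd. If a weakly good operator exists for $n$ agents, then one exists for $m$ agents. The same holds for good operators.
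\end{proposition}

\begin{proof}
Let $f$ be the given operator and write $n=2k+1$. Consider the operators for $m$ agents defined by terms in $f$. Call a set of them \emph{odd} if it is closed under applying $f$, is closed under permuting the agents, and contains an orbit of odd size under these permutations. The set of all of them is odd, because the operators $\calL\mapsto L_i$ form an orbit of size $m$ or $1$. Let $R$ be a minimal odd set.

\medskip\noindent\emph{Step 1: consequences of minimality.}
Call a nonempty set $D$ of labels \emph{absorbing at $a$} if $f_a(w)\in D$ whenever some entry of $w$ lies in $D$. We claim the following for all $a$ and $v$.
\begin{enumerate}
\item[(M1)] $R_a(v)$ has one or three elements.
\item[(M2)] If it has three, no proper subset of the three labels is absorbing at $a$.
\end{enumerate}

List the members of one odd orbit in $R$ once, and all other members twice. This gives a list $F_1,\dots,F_N$ with $N$ odd, and permuting the agents permutes the list. Substitute it into the terms of any odd family. We obtain a list of members of $R$ that has odd length and is invariant as a multiset. It therefore contains an orbit of odd size.

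Suppose all operators in this new list give $a$ a label in $D$ on every rearrangement of $v$, where $D$ is closed under $f_a$. The members of $R$ with this property then form an odd set. By minimality, $R_a(v)\subseteq D$.

The set $R_a(v)$ is closed under $f_a$. If it had two elements, we could apply Lemma \ref{lem:sylow}(b) to the restriction of $f_a$ to it, and take $D$ to be a singleton. This contradiction proves (M1). If $R_a(v)$ has three elements and $D$ is absorbing, then on each rearrangement of $v$ some $F_i$ gives $a$ a label in $D$. A term containing every variable then also gives a label in $D$. Lemma \ref{lem:sylow}(a) yields $R_a(v)\subseteq D$, which proves (M2).

\medskip\noindent\emph{Step 2: the operator.}
We use the grounded labelling as an extra voter. Define
\[
H(L,L')=f(L^k,L'^{\,k},L^G),
\]
where $L$ and $L'$ are each submitted $k$ times. This operator is collectively rational, anonymous and independent. By (F2) it is $\IN/\OUT$-supportive. It need not be unanimous. Let $G$ be the operator for $|R|$ agents that Lemma \ref{lem:two} builds from $H$, and define
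\[
F^*_a(v)=
\begin{cases}
l&\text{if }R_a(v)=\{l\},\\[2pt]
G_a\bigl((F_a(v))_{F\in R}\bigr)&\text{if }|R_a(v)|=3.
\end{cases}
\]
By (M1), this defines an independent operator. It is anonymous because $G$ is. Unanimous votes fall under the first line, so it is unanimous. In the second line, $\IN$ and $\OUT$ both occur in $v$, and if $f$ is supportive then $\UN$ occurs too. Hence $F^*$ is $\IN/\OUT$-supportive, and it is supportive if $f$ is.

It remains to prove Collective Rationality. Fix a profile $\calL$ and put
\[
Y=\{F(\calL):F\in R\},\qquad W=\{a:|R_a(\calL(a))|=3\}.
\]
The members of $Y$ are complete and agree outside $W$. Let $\partial W$ be the set of neighbours of $W$ outside $W$. By (F1), these are $\OUT$ throughout $Y$.

\medskip\noindent\emph{Step 3: the extra voter does not disturb $\partial W$.}
We claim that $H_c(\OUT,\OUT)=\OUT$ for all $c\in\partial W$. Suppose this fails for $c$. Then the value is $\UN$, so $L^G(c)=\UN$ by (F2), and
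\begin{equation}\label{eq:fragile}
f_c(\OUT,\dots,\OUT,\UN)=\UN.
\end{equation}
Choose a neighbour $a\in W$ of $c$, and let
\[
D=\{L(a): L\text{ is complete and }L(c)=\UN\}.
\]
This set is nonempty, and by (F1) it omits $\IN$.

Let $w$ be any $n$-tuple of labels with an entry in $D$. By symmetry we may assume that this is the last entry. Since $a$ takes all three labels in $Y$, we can realise the first $n-1$ entries by members of $Y$. Realise the last by a complete labelling in which $c$ is $\UN$. By \eqref{eq:fragile}, $f$ sends this profile to a complete labelling in which $c$ is $\UN$. Hence $f_a(w)\in D$. So $D$ is absorbing at $a$, contrary to (M2).

\medskip\noindent\emph{Step 4: the outcome is complete.}
Let $M=G\bigl((F(\calL))_{F\in R}\bigr)$, which is a complete labelling. The outcome $K=F^*(\calL)$ agrees with $M$ on $W$ and with the members of $Y$ outside $W$. By Step 3 and Lemma \ref{lem:two}, $M$ labels all of $\partial W$ as $\OUT$. So $K$ and $M$ agree on $W\cup\partial W$, and every argument in $W$ is legally labelled in $K$.

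An argument outside $W\cup\partial W$ has no defeater in $W$. It is legally labelled in $K$ because it is so in the members of $Y$.

Finally, let $c\in\partial W$. It is $\OUT$ in $M$, so it has a defeater $b$ with $M(b)=\IN$. If $b\in W$, then $K(b)=\IN$. If $b\notin W$, then $b$ is $\IN$ in some member of $Y$, because $G$ is $\IN/\OUT$-supportive. Again $K(b)=\IN$. So $c$ is legally $\OUT$ in $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The argument is the same for both notions. The identity is a good operator for one agent. An operator for $2k$ agents gives one for two agents, by copying each ballot $k$ times, and Lemma \ref{lem:two} then gives one for every number. If no even number works, then either only $n=1$ works or, by Proposition \ref{prop:odd}, every odd number does. The examples above show that all three cases occur.
\end{proof}

\section{Good Operators with Other Classical Semantics}\label{sec:semantics}

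We now take the ballots to be the grounded, stable, semi-stable or preferred labellings. As in \cite{abtr}, Collective Rationality still asks only for a complete outcome. Under grounded semantics there is a single ballot, so a good operator always exists.

\subsection{Stable Semantics}

\begin{proposition}\label{prop:stable}
With stable labellings as ballots, good operators exist for all $n$, for exactly the odd $n$, or only for $n=1$.
\end{proposition}

\begin{proof}
We may assume that a ballot exists. By Supportiveness the outcomes are stable, so operators can again be composed. Each argument has at most two possible labels. An operator for an even number gives one for two agents, which takes a maximum at each argument, and iterating it serves any number of agents. Given an operator for an odd $n\ge3$, form $R$ as in Proposition \ref{prop:odd}. The proof of (M1) shows that every $R_a(v)$ is a singleton. So $R$ has just one member, which is anonymous and therefore good.
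\end{proof}

\subsection{Preferred and Semi-Stable Semantics}

Under these semantics an outcome need not be a ballot, so composition is no longer available. The next lemma shows that the gap between ballots and outcomes can encode any such gap in two-valued judgment aggregation.

\begin{lemma}\label{lem:embed}
Let $V$ be finite and $\emptyset\ne T\subseteq\Phi\subseteq\{0,1\}^V$. One can construct a framework whose preferred and semi-stable labellings coincide, and for which the following are equivalent for each $n$.
\begin{enumerate}
\item With these labellings as ballots, there is a good operator for $n$ agents.
\item There are symmetric idempotent functions $f_p:\{0,1\}^n\to\{0,1\}$, for $p\in V$, that map $T^n$ into $\Phi$ when applied coordinatewise.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Phi$ as the set of models of a set of clauses. The arguments are the literals over $V$, the clauses, two arguments $\delta$ and $w$, and four arguments $e_t,\bar e_t,w_t,g_t$ for each $t\in T$. The defeats are as follows.
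\begin{itemize}
\item Complementary literals defeat each other. So do $e_t$ and $\bar e_t$, and so do $e_s$ and $e_t$ for $s\ne t$.
\item The clauses, $w$, and all $w_t$ and $g_t$ defeat themselves.
\item $\delta\rightharpoonup w$, $\bar e_t\rightharpoonup w_t$ and $e_t\rightharpoonup g_t$. Each clause is defeated by $\delta$ and by its own literals.
\item The arguments $w$ and $w_t$ defeat $\delta$. Also, $w_t$ defeats each literal that is false in $t$.
\end{itemize}

For $t\in T$ there is a complete labelling $L_t$ that accepts exactly $e_t$, the $\bar e_s$ with $s\ne t$, and the literals true in $t$. Its $\UN$ arguments are $\delta,w,w_t$ and the $g_s$ with $s\ne t$. For $\alpha\in\{0,1\}^V$ there is a complete labelling $D_\alpha$ that accepts exactly $\delta$, all $\bar e_t$, and the literals true in $\alpha$. Its $\UN$ arguments are the $g_t$.

If a complete labelling accepts $e_t$, then $w_t$ is not $\OUT$, and so it accepts only arguments that $L_t$ accepts. If it accepts no $e_t$, its accepted set lies within that of some $D_\alpha$. The accepted sets of the $L_t$ and $D_\alpha$ are pairwise incomparable, so these are exactly the preferred labellings. None of their $\UN$ sets strictly contains another, so all are semi-stable.

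Assume statement 2. Aggregate $p$ by $f_p$, reading $\IN$ as $1$, and give $\neg p$ the opposite label. Every other argument takes at most two labels on the ballots, and has the same label in all $D_\alpha$. Give it that label if at least one agent does, and the unanimous label otherwise. This operator is anonymous, independent and supportive. Let $\alpha$ be the aggregated valuation. If all agents submit the same $L_t$, the outcome is $L_t$. If someone submits a ballot $D_{\alpha'}$, the outcome is $D_\alpha$. In the remaining case $\alpha\in\Phi$, and the outcome is $D_\alpha$ with $\delta$ and $w$ changed to $\UN$. This is complete, because every clause has an $\IN$ literal.

Assume statement 1, and let $f_p$ record whether $p$ is collectively $\IN$. On a profile of ballots $L_t$, every clause is unanimously $\OUT$ and $\delta$ is unanimously $\UN$. So each clause has a literal that is collectively $\IN$. Complementary literals are not both $\IN$, so the aggregated valuation lies in $\Phi$.
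\end{proof}

We use the following known result. Let $\mathbf A$ and $\mathbf B$ be finite relational structures with the same signature, on domains $\{0,1\}$ and $B$, such that $\mathbf A$ maps homomorphically to $\mathbf B$. A \emph{symmetric polymorphism} of arity $n$ is given by a map $g:\{0,\dots,n\}\to B$ with this property: whenever $(x_1,\dots,x_r)$ is the sum of $n$ tuples from a relation of $\mathbf A$, the tuple $(g(x_1),\dots,g(x_r))$ lies in the corresponding relation of $\mathbf B$. It is undecidable whether such a pair has symmetric polymorphisms of all arities. This is Theorem 3.2(3) of Larrauri \cite{larrauri}, combined with Theorem 7.9 of Barto et al.\ \cite{bbko}.

\begin{theorem}\label{thm:undec}
Let the ballots be the preferred labellings, or the semi-stable labellings, and let outcomes be required to be complete. No algorithm decides whether a given framework has a good operator for every number of agents.
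\end{theorem}

\begin{proof}
The values $g(0)$ and $g(n)$ of a symmetric polymorphism define a homomorphism $h:\mathbf A\to\mathbf B$. Copying inputs gives a symmetric polymorphism with the same $h$ for each divisor of $n$. If all arities occur, some $h$ occurs for infinitely many factorials, and hence for all arities. There are finitely many $h$. So it suffices to build, for each $h$, a pair $T\subseteq\Phi$ such that statement 2 of Lemma \ref{lem:embed} holds exactly when there is a symmetric polymorphism of arity $n$ with this $h$.

Let $q\ge2$ bound the arities of the relations, and call the elements of $\{0,1\}^q$ \emph{types}. The set $V$ has a variable $o_S$ for each nonempty set $S$ of types, and a variable $p_{s,\beta}$ for each position $s\le q$ and each $\beta\in B$. Each type $\tau$ gives a valuation in $T$, in which $o_S$ is true when $\tau\in S$, and $p_{s,\beta}$ has the value $\tau_s$. A valuation lies in $\Phi$ if it meets four conditions.
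\begin{itemize}
\item There is a nonempty set $S_0$ of types such that $o_S$ is true exactly when $S$ meets $S_0$.
\item If $\tau_s$ is not constant over $\tau\in S_0$, then exactly one $p_{s,\beta}$ is true, and $\beta$ is called the \emph{colour} of $s$. If $\tau_s$ is constant, the colour of $s$ is $h(\tau_s)$.
\item Two positions that agree in every type of $S_0$ have the same colour.
\item If $(\tau_1,\dots,\tau_r)$ lies in a given relation of $\mathbf A$ for all $\tau\in S_0$, then the colours of $1,\dots,r$ lie in the corresponding relation of $\mathbf B$.
\end{itemize}
Since $h$ is a homomorphism, $T\subseteq\Phi$.

Given $g$, aggregate each $o_S$ by disjunction. For $p_{s,\beta}$ with $x$ votes in favour, follow the agents if $x\in\{0,n\}$, and otherwise return true exactly when $g(x)=\beta$. Then $S_0$ is the set of submitted types, and a position with $x$ ones has colour $g(x)$. So the outcome lies in $\Phi$.

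Conversely, assume statement 2, and let $u_S(x)$ be the value of $o_S$ with $x$ votes in favour. Let $x$ agents have type $\tau$, let $y$ have type $\tau'\ne\tau$, and give the rest a third type. Then
\[
u_{\{\tau,\tau'\}}(x+y)=u_{\{\tau\}}(x)\vee u_{\{\tau'\}}(y).
\]
Setting $x=0$ or $y=0$ shows that these three functions are one function $u$. It follows that $u(x)=u(1)=u(n)=1$ for all $x\ge1$. So $S_0$ is always the set of submitted types, and the colour of a position depends only on its number of ones. Profiles made of the all-zero and all-one types show that all positions use the same function $g$. By the fourth condition, $g$ is a symmetric polymorphism, and its end values are given by $h$.
\end{proof}

Each single $n$ can be checked by exhaustive search. So, under these two semantics, the least group size with no good operator has no computable bound in the size of the framework. With complete labellings as ballots, that size is two whenever it exists. Table \ref{tab:summary} collects the results.

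\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
\textbf{Ballots}&\textbf{Group sizes with a good operator}&\textbf{Result}\\
\hline
Grounded&all&immediate\\
Stable&all, the odd ones, or only $1$&Prop.\ \ref{prop:stable}\\
Complete&all, the odd ones, or only $1$&Thm.\ \ref{thm:main}\\
Semi-stable&undecidable whether all&Thm.\ \ref{thm:undec}\\
Preferred&undecidable whether all&Thm.\ \ref{thm:undec}\\
\hline
\end{tabular}
\caption{Good operators under each semantics, with complete outcomes.}\label{tab:summary}
\end{table}

\section{Discussion}\label{sec:discussion}

We have shown that, for complete labellings, the size of a group of two or more agents affects the existence of a good operator only through its parity. Under preferred and semi-stable semantics, no computable number of test cases is enough.

The model and the postulates are those of Awad et al.\ \cite{abtr}. Their impossibility theorems concern particular frameworks and assume Systematicity, whereas Theorem \ref{thm:main} concerns every framework and assumes Independence in its place. Caminada and Pigozzi \cite{cp} and Booth, Awad and Rahwan \cite{bar} obtain rational outcomes on all frameworks by giving up Independence. Corollary \ref{cor:test} provides a test for when one of our postulates has to be given up. Chen and Endriss \cite{ce} study which properties of extensions are preserved by quota rules.

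In judgment aggregation, Nehring and Puppe \cite{np} characterise the two-valued agendas that admit anonymous, monotone and independent rules, and the distinction between odd and even groups already arises in that setting. Dokow and Holzman \cite{dh} study supportive aggregation on issues with more values, and Szegedy and Xu \cite{sx} approach such problems through the composition of operators. Kirousis, Kolaitis and Livieratos \cite{kkl} show that three agents suffice to detect a \emph{non-dictatorial} supportive operator. Such an operator extends to larger groups by ignoring the new members. Anonymity forbids this, so a new operator has to be built for each size.

The closest mathematical result is that of Brady and Mui \cite{bm}. They prove that a clone on a set of size $d\le4$ with symmetric operations of all arities up to $d$ has them of every arity. In our setting, this leads to the conclusion that operators for two \emph{and} three agents together give operators for all groups. It does not start from one arbitrary group size, and it does not cover the odd case. The use of fixed points of permutations to find symmetric operations is standard; see Carvalho and Krokhin \cite{ck}. The facts about three-element products in Step 1 of Lemma \ref{lem:two} are also known \cite{bm,brady}, and we included proofs for completeness. The additional ingredients here are the odd families and the use of the rejected arguments around $W$ to join two labellings. Section \ref{sec:semantics} relies on Larrauri \cite{larrauri} for its source of undecidability, and the pairs $T\subseteq\Phi$ are instances of Endriss's model with separate rationality and feasibility constraints \cite{endriss}.

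Several questions remain. We do not know whether the trichotomy holds when Unanimity is assumed with no form of Supportiveness, or when operators need only be defined on tie-free profiles. Our constructions are not claimed to preserve Monotonicity or Systematicity. Finally, the exact complexity of the tests for two and three agents is left open.

\end{document}
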